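# CONTROL CONSTRAINTS AND THE COST OF COMPUTING THE OPTIMAL VALUE IN SEMILINEAR ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to compute, up to an error $\varepsilon$, the global optimal value of the tracking problem for $-\Delta y+y^3=u+f$ on the unit square. The control cost is fixed, and the data range over a ball of radius $R$ in $C^m$, $m\ge2$. Without control constraints, $\varepsilon^{-1}$ operations suffice, up to constants and logarithmic factors that depend on $R$. No uniqueness or second order condition is needed, and the exponent is optimal for $m=2$. With the constraint $0\le u\le1$, and under the exponential time hypothesis, the best worst-case exponent tends to infinity with $R$ for every fixed $m$. Under the same hypothesis, no reliable and efficient estimator of the distance to the global optimal value can be evaluated in polynomial time with an exponent independent of $R$. The lower bounds are produced by the mismatch in complementarity near a weakly active set.

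**Key words.** goal-oriented error estimation, control constraints, lack of strict complementarity, global optimization, computational complexity

**AMS subject classifications.** 49M25, 65N15, 65Y20, 68Q17, 90C26

## 1. Introduction

Goal-oriented methods aim to deliver one number, to a prescribed accuracy, with as little work as possible. In optimal control the natural number is the optimal value. Dual-weighted residual estimates for it were introduced in [3]. Hintermüller and Hoppe [9] extended them to pointwise control constraints and found an additional term, which measures the mismatch between the exact and the computed active sets. Their representation also covers semilinear equations with bilateral bounds [9, Theorem 3.1], and one of their test problems has a weakly active set of positive measure.

This raises the question of whether the mismatch is just one more term to estimate, or whether it changes the cost of the goal. We answer it for the model problem

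$$
\text{(P)}\qquad
\begin{cases}
\text{minimize} & j(u):=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over } u\in U^{\rm ad}\\
\text{subject to} & -\Delta y+y^3=u+f,\quad y\in H_0^1(\Omega),
\end{cases}
$$

where $\Omega=(0,1)^2$ and $\alpha>0$ is a fixed rational number. The global optimal value is denoted by $J_0$ if $U^{\rm ad}=L^2(\Omega)$, and by $J_c$ if $U^{\rm ad}=\{0\le u\le1\}$. Both values are attained. The data belong to

$$
\mathcal D_R^m=\{(f,z):\ \|f\|_{C^m(\bar\Omega)}\le R,\ \|z\|_{C^m(\bar\Omega)}\le R\},\qquad m\ge2 .
$$

Algorithms are deterministic, and work is counted in bit operations on a random access machine. An algorithm may request the values of $f$ and $z$ at rational points to any number of digits. Let $\gamma_0(m,R)$ be the infimum of all $\gamma$ for which some algorithm computes $J_0$ up to $\varepsilon$ with work $O(\varepsilon^{-\gamma})$, uniformly on $\mathcal D_R^m$. Define $\gamma_c(m,R)$ in the same way for $J_c$. The algorithm and the implied constant may depend arbitrarily on $\alpha$, $m$, and $R$. We prove that

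$$
\gamma_0(m,R)\le1\quad\text{for all }R,\text{ with equality for } m=2, \tag{1.1}
$$

whereas

$$
\gamma_c(m,R)\to\infty\quad\text{as }R\to\infty,\text{ for every } m\ge 2. \tag{1.2}
$$

Statement (1.2) assumes the exponential time hypothesis (ETH): for some $c>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

The exponent one is that of a single linear finite element solve with $h^2=\varepsilon$. By (1.1), nonconvexity alone does not raise it. Control constraints alone do not raise it either; see the end of section 2. For the two together, (1.2) excludes any worst-case rate that is independent of the size of the data, whatever discretization, refinement strategy, or solver is used.

Optimal rates are known for goal-oriented adaptivity in linear problems [6] and for adaptive methods in convex control problems [8]. Semilinear control problems can have several global minimizers [14]. A smallness condition on the adjoint state that certifies global optimality is given in [1]. A complete search method in Hilbert space is analyzed in [10], and lower bounds from relaxations are developed in [12, 15]. In finite dimensions, degenerate stationary points are a classical source of hardness [13], and the approximation scheme of [17] for indefinite quadratic programs has an exponent that grows with the number of negative eigenvalues. To our knowledge, neither (1.1) nor (1.2) has appeared before. An NP-hardness proof in which the data grow with the input would not give (1.2). We have to encode arbitrarily large inputs in one fixed ball of smooth data.

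Several tools are borrowed. For (1.1) we combine a global Lyapunov–Schmidt reduction (cf. [2]) with real algebraic decision methods [16]. For (1.2) we prescribe the kernel of a Hessian by perturbing a finite dimensional model, in the spirit of [5]. The encoding of pairwise constraints by narrow bumps in sums of two variables was used for neural networks in [7]. The splitting of a graph into blocks is standard; cf. [4].

Section 2 treats the unconstrained problem. In section 3 we construct the hard constrained instances, and section 4 draws the conclusions for the optimal value and for a posteriori estimation. The appendix shows that the construction can be carried out efficiently.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $t_\pm=\max(\pm t,0)$. The Dirichlet solution operator $S_0=(-\Delta)^{-1}$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H^1_0(\Omega)\subset C^{1/2}(\bar\Omega)$. It also maps $L^1(\Omega)$ boundedly into $L^6(\Omega)$. A *spline* is a piecewise polynomial on a rectangular grid, with rational knots and coefficients.

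## 2. The problem without control constraints

In this section all constants depend only on $\alpha$ and $R$. The substitution $v=u-y^3$ is a bijection of $L^2(\Omega)$ and turns the objective into the polynomial

$$
\mathcal J(v)=\tfrac12\|y-z\|^2+\tfrac\alpha2\|v+y^3\|^2,\qquad y=S_0(v+f).
$$

Its gradient is $\alpha(v+\mathcal N(v))$, where

$$
\mathcal N(v)=y^3+S_0\big(\alpha^{-1}(y-z)+3y^2(v+y^3)\big).
$$

Two facts hold whenever $\|f\|,\|z\|\le R$. First, testing the state equation with $y^3$ gives $\|y^3\|\le\|u+f\|$. Hence there is an integer $r$ such that

$$
\mathcal J(v)\le\mathcal J(0)\quad\Longrightarrow\quad\|v\|\le r. \tag{2.1}
$$

Second, $H^2(\Omega)$ is an algebra. Therefore $\mathcal N$ and its derivative are bounded on bounded sets as maps from $L^2$ into $H^2\cap H_0^1$. This remains true for complex $v$.

Let $V_N$ be the span of $\sin(i\pi x_1)\sin(l\pi x_2)$, $1\le i,l\le N$, and let $P_N$ be the orthogonal projection onto $V_N$. Then

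$$
\|g-P_Ng\|\le(\pi N)^{-2}\|\Delta g\|\qquad\text{for } g\in H^2\cap H_0^1. \tag{2.2}
$$

**THEOREM 2.1.** *Let $m\ge2$ and $R>0$. There is an algorithm which, for all data in $\mathcal D^m_R$ and $0<\varepsilon<1/2$, computes $J_0$ up to $\varepsilon$ from $O(\varepsilon^{-1})$ data values with work $O(\varepsilon^{-1}|\log\varepsilon|^{C})$, where $C=C(\alpha,R)$. For $m=2$, every algorithm needs at least $c\,\varepsilon^{-1}$ data values in the worst case as $\varepsilon\to0$. In particular, (1.1) holds.*

*Proof. Step 1: discretization.* Let $N$ be a power of two. Let $\bar f,\bar z$ be the piecewise constant midpoint interpolants of $f,z$ on the uniform $N\times N$ grid. Comparison with the cell averages, and the error bound for the midpoint rule, give

$$
\|f-\bar f\|_{H^{-1}}+\|z-\bar z\|_{H^{-1}}+\big|\|z\|^2-\|\bar z\|^2\big|\le CN^{-2}.
$$

With (2.2) we obtain $\|S_0(f-P_N\bar f)\|\le CN^{-2}$.

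Let $\mathcal J_N$ and $\mathcal N_N$ denote $\mathcal J$ and $\mathcal N$ for the data $(P_N\bar f,\bar z)$. For $\|v\|\le r$ the states are bounded in $L^\infty\cap H_0^1$, so $|\mathcal J(v)-\mathcal J_N(v)|\le CN^{-2}$. A global minimizer $v^*$ of $\mathcal J$ satisfies $v^*=-\mathcal N(v^*)$, and hence $\|v^*-P_Nv^*\|\le CN^{-2}$. We use $P_Nv^*$ as a competitor for $\mathcal J_N$ and apply (2.1) to both functionals. This yields

$$
\Big|J_0-\min_{V_N}\mathcal J_N\Big|\le CN^{-2}. \tag{2.3}
$$

We choose $N^2\simeq\varepsilon^{-1}$ so that this error is at most $\varepsilon/2$.

*Step 2: reduction to a fixed dimension.* By (2.2) there is an integer $\Lambda=\Lambda(\alpha,R)$ with the following property. For all $N\ge\Lambda$ and all complex $\xi\in V_\Lambda$ with $\|\xi\|\le2r$, the map

$$
v'\mapsto-(P_N-P_\Lambda)\mathcal N_N(\xi+v') \tag{2.4}
$$

is a contraction with factor $1/2$ of the complex ball $\|v'\|\le r$ into itself. Its fixed point $v'(\xi)$ is a uniform limit of polynomials in $\xi$, and it is real for real $\xi$. Thus

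$$
V(\xi):=\mathcal J_N(\xi+v'(\xi))
$$

is holomorphic for $\|\xi\|<2r$ and bounded there independently of $N$. Here $\mathcal J_N$ is extended to complex arguments as a polynomial. Every minimizer of $\mathcal J_N$ on $V_N$ is stationary and has norm at most $r$. It is therefore of the form $\xi+v'(\xi)$, and

$$
\min_{V_N}\mathcal J_N=\min\{V(\xi):\ \xi\in V_\Lambda\text{ real},\ \|\xi\|\le r\}. \tag{2.5}
$$

*Step 3: reduction to a polynomial.* By Cauchy's estimate on complex lines, the Taylor polynomial of $V$ at zero of degree $d$ has error at most $C2^{-d}$ on the ball in (2.5). So $d=O(|\log\varepsilon|)$ suffices.

We compute its coefficients, in the orthonormal sine coordinates, by the trapezoidal rule for Cauchy's formula. We use the torus with radii $r/\Lambda$, with $q>d$ nodes in each of the $\Lambda^2$ variables, and values of $V$ accurate to $2^{-q}$. Since $V$ is bounded on the polydisc with twice these radii, the error in a coefficient of order $l$ is at most $C(\Lambda/r)^l2^{-q}$. The resulting error on the ball is at most $C(d+1)^{\Lambda^2}\Lambda^d2^{-q}$. Hence $q=O(|\log\varepsilon|)$ suffices.

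Each of the $q^{\Lambda^2}$ values of $V$ needs $O(q)$ iterations of (2.4) with $O(q)$ digits. The nonlinear terms are sine polynomials of degree at most $5N$. The required sine coefficients of $\bar f$ and $\bar z$ are discrete sine transforms multiplied by explicit factors. One iteration therefore costs $O(N^2\log N)$ arithmetic operations by the fast Fourier transform.

Finally, in a fixed number of variables, the solvability of two rational polynomial inequalities can be decided in time polynomial in the degree and the bit length [16]. Bisection on the value thus minimizes the computed polynomial over the ball with work polynomial in $|\log\varepsilon|$. This proves the upper bound.

*Step 4: optimality for $m=2$.* Take $f=0$ and $z=R/2$. An optimal state $y^*$ is continuous and vanishes on $\partial\Omega$, so $y^*\le R/4$ on some subsquare. Suppose that an algorithm samples at most $n$ points for these data. Divide the subsquare into $O(n)$, but at least $2n$, equal squares, and place a scaled bump in each square whose interior contains no sample. This gives a function $\varphi$ that vanishes at the samples, with $0\le\varphi\le R/4$, $\|\varphi\|_{C^2}\le R/2$, and $\int\varphi\ge c/n$. The algorithm cannot distinguish $z$ from $z-\varphi$, while

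$$
J_0(z-\varphi)-J_0(z)\le(y^*-z,\varphi)+\tfrac12\|\varphi\|^2\le-\tfrac R8\int_\Omega\varphi .
$$

Hence $n\ge c\,\varepsilon^{-1}$. ∎

We add two comments.

(i) The set of global minimizers may be arbitrarily degenerate. The constants grow quickly with $R$, however, and we make no claim of practical efficiency.

(ii) If $y^3$ is dropped from (P) and $0\le u\le1$ is imposed, the exponent is again at most one. Indeed, $u^*$ and $j'(u^*)$ are then bounded in $H^1(\Omega)$. Piecewise constant controls, the data $\bar f,\bar z$, and the operator $S_0P_N$ therefore change the optimal value by $O(N^{-2})$. The projected gradient method solves the resulting strongly convex problem at a linear rate independent of $N$, with $O(N^2\log N)$ operations per step.

## 3. The problem with control constraints

From now on $U^{\rm ad}=\{0\le u\le1\}$. We fix $m\ge2$ and an integer $k\ge1$.

### 3.1. An error representation and a combinatorial problem

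Let $\bar y,\bar u,\bar\lambda\in C^{m+2}(\bar\Omega)$ vanish on $\partial\Omega$, and suppose that $0\le\bar u\le1$, $\bar\lambda\ge0$, and $\bar\lambda\bar u=0$. Put

$$
\bar p=\alpha\bar u-\bar\lambda,\qquad f=-\Delta\bar y+\bar y^3-\bar u,\qquad z=\bar y-\Delta\bar p+3\bar y^2\bar p. \tag{3.1}
$$

Then $\bar u$ satisfies the first order optimality system of (P), with state $\bar y$, adjoint state $\bar p$, and multiplier $\bar\lambda$ for the lower bound.

For another control $u$ with state $y$, set $e=u-\bar u$ and $w=y-\bar y$. Then

$$
(-\Delta+3\bar y^2)w=e-3\bar yw^2-w^3. \tag{3.2}
$$

Testing with $\bar p$ and expanding $j$ gives the exact representation

$$
j(u)-j(\bar u)=\frac\alpha2\|e\|^2+(\bar\lambda,e)+\frac12\int_\Omega Ww^2+\int_\Omega\bar p\,w^3,\qquad W:=1+6\bar p\bar y. \tag{3.3}
$$

We shall make (3.3) encode the following problem. Let $I$ consist of the $k^2+2k$ indices $i$, $l'$, and $(i,l)$, where $1\le i,l\le k$. A *constraint system of size $n$* is a family of sets

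$$
A_\iota\subset n^{-2}\{0,1,\dots,n^2-1\},\qquad\iota\in I,
$$

all but exactly one of which contain $0$. It is *solvable* if there are $v_\iota\in A_\iota$ with

$$
v_{(i,l)}=v_i+v_{l'}\qquad\text{for all } i,l. \tag{3.4}
$$

We double the coordinates. Set $M=2|I|$, index $\mathbb R^M$ by $I\times\{+,-\}$, and define

$$
\mathcal C=\{v\in\mathbb R^M:\ v_{\iota,-}=-v_{\iota,+}\text{ for all }\iota,\ \text{and }(v_{\iota,+})_\iota\text{ satisfies (3.4)}\}.
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal C^\perp$. Since $(1,\dots,1)\perp\mathcal C$, we have

$$
|\Pi c|^2\ge|c|^2/M\qquad\text{for all } c\ge0. \tag{3.5}
$$

When the structure of the indices is irrelevant, we number them $1,\dots,M$.

### 3.2. A Hessian with prescribed kernel

Fix distinct rational points $x^1,\dots,x^M\in\Omega$ and an open square $D\Subset\Omega$ whose closure contains none of them. Let $g_i$ be the Green function of $-\Delta$ with pole $x^i$, and put

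$$
\beta(x)=x_1(1-x_1)x_2(1-x_2).
$$

Since $-\Delta\beta\ge16\beta$, we have $S_0\beta\le\beta/16$.

**LEMMA 3.1.** *The products $g_ig_l$, $i\le l$, are linearly independent on $D$.*

*Proof.* Let $\sum c_{il}g_ig_l=0$ on $D$, with $(c_{il})$ symmetric. By analyticity the identity holds on $\Omega\setminus\{x^1,\dots,x^M\}$. Near $x^i$, the function $g_i$ equals $-\frac1{2\pi}\log|x-x^i|$ plus a harmonic function. The squared logarithm forces $c_{ii}=0$.

The identity then says that $a(x)\log|x-x^i|$ is analytic near $x^i$, where $a=\sum_{l\ne i}c_{il}g_l$. On a ray from $x^i$ along which $a\not\equiv0$, this would make $\log t$ meromorphic at $t=0$. Thus $a$ vanishes near $x^i$, and hence everywhere. Its poles show that $c_{il}=0$ for all $l$. ∎

By Lemma 3.1 and density, there are $M(M+1)/2$ splines $\psi_\nu\in C_c^{m+2}(D)$ such that, with $\psi_\theta=\sum\theta_\nu\psi_\nu$, the map

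$$
\theta\mapsto\Theta(\theta):=\Big(\int_D\beta\psi_\theta\,g_ig_l\Big)_{i,l}
$$

is an isomorphism onto the symmetric matrices. Define $\theta_*$ by $\Theta(\theta_*)=\mathrm{Id}-\frac12\Pi$.

For small rational $s>0$, let $\omega_i\subset\omega_i^+$ be the axis-parallel squares with center $x^i$ and sides $s$ and $s(1+s)$. Their unions are denoted by $\omega$ and $\omega^+$. On $\omega^+$ we use the measure $d\mu=s^{-2}dx$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\mu$. Our data will satisfy

$$
\bar y=\frac s6\psi_\theta,\qquad W=1-\alpha s^{-2}\beta\psi_\theta. \tag{3.6}
$$

Let $S=(-\Delta+3\bar y^2)^{-1}$, let $G$ be its Green function, and put

$$
\kappa(x,x')=\frac{s^2}\alpha\int_\Omega W\,G(x,\cdot)\,G(x',\cdot).
$$

Let $K$ be the integral operator with kernel $\kappa$ with respect to $\mu$. For $e$ supported in $\omega^+$,

$$
\alpha\|e\|^2+\int_\Omega W(Se)^2=\alpha s^2Q(e),\qquad Q(e):=\langle e+Ke,e\rangle. \tag{3.7}
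$$

The function $\kappa(\cdot,x')$ is a multiple of $S(WG(x',\cdot))$. So for fixed $s$ and bounded $\theta$, the kernel is bounded and uniformly $\frac12$-Hölder continuous.

As $s\to0$, the potential $3\bar y^2$ and its $\theta$-derivatives tend to zero. Moreover, the Green function of $-\Delta$ depends continuously in $L^2$ on its pole. A Neumann series therefore shows that

$$
\kappa\to-\Theta_{il}(\theta)\quad\text{uniformly on }\omega_i^+\times\omega_l^+, \tag{3.8}
$$

together with the first $\theta$-derivatives, uniformly for bounded $\theta$.

We now condense $Q$ to an $M\times M$ matrix. On $L^2(\omega,\mu)$ define

$$
(\ell e)_i=-(Ke)(x^i),\qquad B=\mathrm{Id}+K+\ell^*\ell,
$$

$$
H(\theta)=(\ell B^{-1}\ell^*)^{-1}-\mathrm{Id},\qquad\Phi=B^{-1}\ell^*(\ell B^{-1}\ell^*)^{-1}. \tag{3.9}
$$

Whenever the inverses exist,

$$
\ell\Phi=\mathrm{Id},\qquad(\mathrm{Id}+K)\Phi=\ell^*H. \tag{3.10}
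$$

Consequently, with $v=\ell e$ and $d=e-\Phi v\in\ker\ell$,

$$
Q(e)=v^\top Hv+Q(d),\qquad Q(d)=\langle Bd,d\rangle. \tag{3.11}
$$

**LEMMA 3.2.** *There is a closed ball $\mathbb B$ about $\theta_*$ such that the following holds for all sufficiently small rational $s$.*

(i) *For $\theta\in\mathbb B$, the inverses in (3.9) exist and are uniformly bounded, $B\ge\frac12$, and*

$$
Q(u)\ge\frac1{4M}\|u\|_\mu^2\qquad\text{for all nonnegative } u\in L^2(\omega^+). \tag{3.12}
$$

(ii) *Every symmetric matrix $Z$ in a neighborhood of $2\Pi$ equals $H(\theta)$ for some $\theta\in\mathbb B$.*

(iii) *For rational $Z$ in this neighborhood and small $\eta>0$, a rational $\theta\in\mathbb B$ with $|H(\theta)-Z|\le\eta$ can be computed in time polynomial in $1/\eta$ and the bit length of $Z$. The degree of the polynomial is an absolute constant.*

*Proof.* Rescale each $\omega_i$ to a unit square. Then (3.9) is a smooth function of the kernel that does not otherwise depend on $s$. For the limit kernel in (3.8), $\ell e$ is $\Theta$ times the vector of averages of $e$. The operator $B$ is then $\mathrm{Id}-\Theta+\Theta^2\ge\frac34$ on piecewise constants and the identity on their orthogonal complement. This proves the first assertions of (i). It also shows that, in $C^1$ near $\theta_*$,

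$$
H\to H_0:=\Theta^{-2}-\Theta^{-1}\qquad\text{as } s\to0 .
$$

For $u\ge0$ put $c_i=\int_{\omega_i^+}u\,d\mu$. Then $|c|\le(1+s)\|u\|_\mu$, and (3.8) gives

$$
Q(u)=\|u\|_\mu^2-c^\top\Theta c+o(1)\|u\|^2_\mu .
$$

By (3.5), $c^\top\Theta(\theta_*)c\le(1-\frac1{2M})|c|^2$. Hence (3.12) holds for small $\mathbb B$ and $s$.

We have $H_0(\theta_*)=2\Pi$. With respect to $\mathbb R^M=\mathcal C\oplus\mathcal C^\perp$, the derivative of $\Theta\mapsto\Theta^{-2}-\Theta^{-1}$ at $\mathrm{Id}-\frac12\Pi$ multiplies the diagonal blocks by $-1$ and $-12$, and the off-diagonal blocks by $-4$. Thus $H_0'(\theta_*)$ is invertible. Let $L$ be a close, invertible, rational approximation of its inverse. Choose $\mathbb B$ small, and then $s$ and $|Z-2\Pi|$ small. The map

$$
\theta\mapsto\theta-L(H(\theta)-Z) \tag{3.13}
$$

then has Lipschitz constant at most $1/2$ on $\mathbb B$ and moves $\theta_*$ by at most a quarter of the radius. Its fixed point proves (ii). Part (iii) is proved in Appendix A. ∎

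We fix $s$ so small that Lemma 3.2 holds, together with two further conditions in section 3.4 that do not involve $n$. Unless stated otherwise, constants may now depend on $\alpha,m,k,s$, but not on $n$ or on the constraint system. We also fix an integer $T$ such that $|\Phi v|\le T$ on $\omega$ whenever $\theta\in\mathbb B$ and $|v|_\infty\le1$. This is possible by (3.10).

### 3.3. The mismatch in complementarity

Consider a constraint system of large size $n$, and put

$$
\delta=\frac1{8n^2},\qquad h=n^{-16},\qquad\tau=n^2h^2.
$$

A *cell* is a square of side $sh$, so its $\mu$-measure is $h^2$. We define a step function $t$ on $\omega$. For every $\iota\in I$ and $a\in A_\iota$ we use

- three cells in $\omega_{\iota,+}$, on which $-t$ equals $a-2\delta$, $a+\delta$, and $a+\delta$;
- three cells in $\omega_{\iota,-}$, on which $t$ equals $a-\delta$, $a-\delta$, and $a+2\delta$.

In each square the cells are placed in a row starting at the center. They lie within distance $Cn^2h$ of the center and have total measure at most $C\tau$. On the rest of $\omega$ we set $t=T$.

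Let $\Gamma$ be the diagonal matrix with entry $3h^2|A_\iota|$ at $(\iota,+)$ and entry zero at $(\iota,-)$. Then $|\Gamma|\le C\tau$. By Lemma 3.2 we can compute a rational $\theta\in\mathbb B$ with

$$
|H(\theta)-(2\Pi-\Gamma)|\le h^3. \tag{3.14}
$$

For this $\theta$ we study the quadratic problem

$$
\text{minimize}\quad E(e):=\tfrac12Q(e)+\langle t_-,e\rangle\quad\text{over } e\in L^2(\omega),\ e\ge-t_+. \tag{3.15}
$$

Up to scaling, $t_+$ will be the reference control and $t_-$ its multiplier. The response of a single cell to a change $p$ of the adjoint state is

$$
\phi_t(p):=\min_{e\ge-t_+}\Big\{\tfrac12(e-p)^2+t_-e\Big\}=\tfrac12(p+t_+)^2-\tfrac12(p+t)_+^2 .
$$

Note that $\phi_t(0)=\phi_t'(0)=0$. This function departs from its Taylor polynomial of degree two at zero exactly when an inactive cell becomes active or an active cell becomes inactive. These two events correspond to the two mismatch sets $\mathcal C_1^*$ and $\mathcal C_2^*$ of [9].

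For $v\in\mathcal C$ define

$$
F(v)=-\tfrac12v^\top\Gamma v+h^2\sum_{i=1}^M\ \sum_{\text{cells in }\omega_i}\phi_t(v_i).
$$

Up to affine functions of $p$,

$$
\phi_{-c}(p)-\tfrac12p^2\equiv-\tfrac12(p-c)_+^2,\qquad\phi_c(-p)\equiv\tfrac12(p-c)_+^2 .
$$

Hence the six cells belonging to $(\iota,a)$, with their share of $\Gamma$, contribute $-h^2\delta^2\,b((v_{\iota,+}-a)/\delta)$ plus an affine function. Here

$$
b(x)=\tfrac12(x+2)_+^2-(x+1)_+^2+(x-1)_+^2-\tfrac12(x-2)_+^2
$$

is a nonnegative bump with support $[-2,2]$ and maximum $b(0)=1$. Each contribution vanishes to first order at zero. Its affine part is therefore the constant $h^2\delta^2$ if $a=0$, and zero otherwise. We obtain

$$
F(v)=h^2\delta^2\Big(|I|-1-\sum_{\iota\in I}\sum_{a\in A_\iota}b\Big(\frac{v_{\iota,+}-a}\delta\Big)\Big).
$$

For fixed $\iota$ the bumps have disjoint supports, so each inner sum is at most one. Suppose that all inner sums are positive. Then each $v_{\iota,+}$ is within $2\delta$ of an element of $A_\iota$. These elements satisfy (3.4) up to $6\delta<n^{-2}$, and hence exactly. Therefore

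$$
\min_{\mathcal C}F=-\sigma h^2\delta^2,\qquad
\sigma:=\begin{cases}1&\text{if the system is solvable},\\0&\text{otherwise}.\end{cases} \tag{3.16}
$$

The minimum is attained at a point with $|v|_\infty\le1$.

**LEMMA 3.3.** (i) *For every $C_1$ there is $C$ such that each feasible $e$ in (3.15) with $\|e\|_\mu\le C_1$ satisfies $E(e)\ge-(\sigma+C/n)h^2\delta^2$.*

(ii) *There is a feasible $e$ with $\|e\|_\infty\le C$ and $E(e)\le-(\sigma-C/n)h^2\delta^2$.*

*Proof.* Put $\vartheta=nh^{1/2}$. Then $\tau^{1/2}\le\vartheta$ and $h^3\le\tau\vartheta=64h^2\delta^2/n$. It thus suffices to work up to errors $O(\tau\vartheta)$.

(i) We may assume that $E(e)\le0$. Write $e=\Phi v+d$ with $v=\ell e$, so that $|v|\le C$. Feasibility gives $\langle t_-,e\rangle\ge0$. From (3.11) and (3.14) we get

$$
|\Pi v|^2+\|d\|_\mu^2\le C\tau,\qquad|Hv|\le C\tau^{1/2}.
$$

Let $\hat v=v-\Pi v\in\mathcal C$. By (3.10), $\Phi v=-K\Phi v+\ell^*Hv$. The first term is $\frac12$-Hölder continuous and equals $v_i$ at $x^i$. The second is uniformly $O(\tau^{1/2})$. Hence

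$$
|\Phi v-\hat v_i|\le C\vartheta\qquad\text{on the cells in }\omega_i. \tag{3.17}
$$

Split $d=d_1+d_2$, where $d_1$ is the restriction of $d$ to the cells. The Cauchy–Schwarz inequality gives $\|d_1\|_{L^1(\mu)}\le C\tau$. Since $\kappa$ is bounded,

$$
Q(d)\ge\|d_1\|_\mu^2+Q(d_2)-C\tau^{3/2}.
$$

Applying (3.11) to $d_2$ and using $H\ge-C\tau$, we find $Q(d_2)\ge-C\tau^2$. Furthermore, $v^\top Hv\ge-\hat v^\top\Gamma\hat v-C\tau\vartheta$. By (3.17), replacing $d_1$ by $e-\hat v_i$ on the cells changes $\|d_1\|_\mu^2$ by $O(\tau\vartheta)$. Altogether,

$$
\begin{aligned}
E(e)&\ge-\tfrac12\hat v^\top\Gamma\hat v+\sum_i\int_{\text{cells in }\omega_i}\Big(\tfrac12(e-\hat v_i)^2+t_-e\Big)d\mu-C\tau\vartheta\\
&\ge F(\hat v)-C\tau\vartheta .
\end{aligned}
$$

Now (3.16) applies.

(ii) Let $v\in\mathcal C$ minimize $F$, with $|v|_\infty\le1$. Then $|Hv|\le C\tau$, and (3.17) holds with $\hat v=v$. Off the cells set $e=\Phi v$, which is at least $-T$. On a cell in $\omega_i$ let $e$ be the minimizer in the definition of $\phi_t(v_i)$. Then $e$ is feasible, and $d=e-\Phi v$ is bounded and supported on the cells. By (3.10),

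$$
Q(e)=v^\top Hv+2\langle\ell^*Hv,d\rangle+\|d\|_\mu^2+\langle Kd,d\rangle .
$$

The second and fourth terms are $O(\tau^2)$. With (3.14) and (3.17) we conclude that $E(e)=F(v)+O(\tau\vartheta)$. ∎

### 3.4. Return to the semilinear problem

We first smooth $t_\pm$. In each $\omega_i$, multiply them by a tensor product spline cutoff with values in $[0,1]$. The cutoff vanishes near the $O(n^2)$ lines that carry edges of the cells or of $\omega_i$, and it equals one at distance at least $sh^7$ from these lines. This gives nonnegative splines $\tilde t_\pm\in C^{m+2}_c(\omega)$ with

$$
\tilde t_+\tilde t_-=0,\qquad\|\tilde t_\pm-t_\pm\|_\mu\le Ch^3,\qquad\|\tilde t_\pm\|_{C^{m+2}}\le Ch^{-7(m+2)}. \tag{3.18}
$$

Next fix a spline $\zeta\in C^{m+2}(\bar\Omega)$, independent of $n$, with values in $[0,1]$ and

$$
\zeta=0\text{ on }\omega,\qquad\zeta=1\text{ off }\omega^+,\qquad\zeta\ge c\,\operatorname{dist}(\cdot,\omega)^{m+3}\text{ on }\omega^+.
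$$

One minus a sum of tensor products of Hermite cutoffs has these properties. With $\rho=h^{7(m+3)}$ we set

$$
\bar y=\frac s6\psi_\theta,\qquad\bar u=\rho\,\tilde t_+,\qquad\bar\lambda=\alpha\big(s^{-3}\beta\zeta+\rho\,\tilde t_-\big), \tag{3.19}
$$

and define $\bar p,f,z$ by (3.1). On $D$ we have $\bar p=-\alpha s^{-3}\beta$, so (3.6) holds. For large $n$ we also have $\bar u\le\beta$ and $|\bar p|\le2\alpha s^{-3}\beta$.

**PROPOSITION 3.4.** *For every $k\ge1$ and $m\ge2$ there are $R>0$ and a rational $c_*>0$ with the following property. From any constraint system of sufficiently large size $n$ one can compute splines $(f,z)\in\mathcal D^m_R$, a spline $\bar u\in U^{\rm ad}$ satisfying the first order optimality system, and the rational number $j(\bar u)$, such that*

$$
j(\bar u)-J_c=\big(\sigma+O(1/n)\big)\,\varepsilon_n,\qquad\varepsilon_n=c_*\,n^{-(224m+708)}. \tag{3.20}
$$

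*Here $\sigma$ is as in (3.16). The work is $O(n^{C_0})$ with an absolute exponent $C_0$. The implied constants depend only on $\alpha$, $m$, and $k$.*

*Proof.* By (3.18) and the choice of $\rho$, the functions in (3.19) are bounded in $C^{m+2}$ independently of $n$. This defines $R$. The bound on the work follows from Lemma 3.2(iii), since all other steps are exact operations on splines with polynomially many pieces. We prove (3.20) with $\varepsilon_n=\alpha s^2\rho^2h^2\delta^2$, which has the stated form.

*Step 1: controls may be taken to vanish off $\omega^+$.* Split an admissible $u$ as $u_1+u_2$, where $u_1$ is its restriction to $\omega^+$. Let $w$ and $w_1$ be the differences between the states of $u$ and $u_1$, respectively, and $\bar y$. Since $y^3$ is monotone, the comparison principle gives

$$
|w|,|w_1|\le S_01\le\tfrac18,\qquad w_1\ge-S_0\bar u\ge-\beta/16,\qquad0\le w-w_1\le S_0u_2 .
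$$

In particular, $\frac12(w^2-w_1^2)\ge-\frac1{16}\beta(w-w_1)$. Subtracting the two instances of (3.3), we obtain

$$
j(u)-j(u_1)\ge\alpha s^{-3}(\beta,u_2)-\Big(\frac1{16}+Cs^{-2}+\frac3{32}\alpha s^{-3}\Big)(\beta,S_0u_2),
$$

with $C$ independent of $s$. Since $(\beta,S_0u_2)\le(\beta,u_2)/16$, the right-hand side is nonnegative for small $s$. This is the first additional condition on $s$.

*Step 2: the remainder.* Let $u$ be admissible and supported in $\omega^+$, and let $e=u-\bar u$. In this step all constants are independent of $s$. From $|w|\le S_0|e|$ and (3.2) we get

$$
\|w\|_{L^6}+\|Se\|\le C\|e\|_{L^1},\qquad\|w-Se\|\le C\|e\|_{L^1}^2 .
$$

Moreover, $\|e\|_{L^1}\le Cs^2\|e\|_\mu$, $|W|\le Cs^{-2}$, and $|\bar p|\le Cs^{-3}$. Thus (3.3) and (3.7) yield

$$
\frac{j(u)-j(\bar u)}{\alpha s^2}=\tfrac12Q(e)+\langle s^{-3}\beta\zeta+\rho\tilde t_-,u\rangle+\mathcal R(e),\qquad|\mathcal R(e)|\le Cs\|e\|_\mu^3 . \tag{3.21}
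$$

Since $|e|\le1$, the norm $\|e\|_\mu$ is bounded independently of $s$. Our second additional condition is that $s$ be so small that $|\mathcal R(e)|\le\|e\|_\mu^2/(16M)$.

*Step 3: lower bound for $J_c$.* Let $u$ be a global minimizer supported in $\omega^+$. The left-hand side of (3.21) is nonpositive, and $\|\bar u\|_\mu\le C\rho$. By (3.12),

$$
\frac1{16M}\|u\|_\mu^2+\langle s^{-3}\beta\zeta,u\rangle\le C\rho\|u\|_\mu+C\rho^2 .
$$

Hence $\|u\|_\mu\le C\rho$ and $\langle\zeta,u\rangle\le C\rho^2$. Splitting $\omega^+\setminus\omega$ at distance $h^6$ from $\omega$ gives

$$
\int_{\omega^+\setminus\omega}u\,d\mu\le C\rho h^3+C\rho^2h^{-6(m+3)}\le C\rho h^3 .
$$

Because $\kappa$ is bounded, it follows that $Q(e)\ge Q(e|_\omega)-C\rho^2h^3$.

The function $\hat e=\rho^{-1}u|_\omega-t_+$ is feasible for (3.15) and satisfies $\|\hat e\|_\mu\le C$. In (3.21) we drop the nonnegative term containing $\zeta$ and use (3.18). This gives

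$$
\frac{J_c-j(\bar u)}{\alpha s^2\rho^2}\ge E(\hat e)-Ch^3\ge-(\sigma+C/n)h^2\delta^2,
$$

where the last inequality is Lemma 3.3(i).

*Step 4: upper bound for $J_c$.* Take $e$ from Lemma 3.3(ii), and let $u=\rho(e+t_+)$ on $\omega$ and $u=0$ elsewhere. This control is admissible for large $n$. By (3.21) and (3.18),

$$
\frac{j(u)-j(\bar u)}{\alpha s^2\rho^2}\le E(e)+Ch^3\le-(\sigma-C/n)h^2\delta^2 .
$$

Together with Step 3, this proves (3.20). ∎

## 4. Lower bounds for the goal and for its error estimators

We use the following consequence of ETH [11]: there is $c_{\rm E}>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{c_{\rm E}\nu})$.

Given such a graph, add isolated vertices if necessary and split the vertices into $k$ blocks of size $\lceil\nu/k\rceil$. Put $n=3^{\lceil\nu/k\rceil}+1$, and number the colorings of each block by $1,\dots,n-1$. Define

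$$
A_i=n^{-2}\{0,\dots,n-1\},\qquad A_{l'}=n^{-1}\{0,\dots,n-1\}.
$$

Let $A_{(i,l)}$ contain $(a+na')/n^2$ whenever coloring $a$ of block $i$ and coloring $a'$ of block $l$ are compatible. This means that no edge with one end in block $i$ and the other in block $l$ is monochromatic, and that $a=a'$ if $i=l$. Finally, add $0$ to every $A_{(i,l)}$ except $A_{(1,1)}$.

This constraint system is solvable if and only if the graph is 3-colorable. A proper coloring clearly gives a solution. Conversely, in a solution the sum $v_i+v_{l'}$ determines both summands. The constraint $(1,1)$ forces $v_1,v_{1'}\ne0$, and the constraints $(1,l)$ and $(i,1)$ then force all other variables to be nonzero. They therefore describe pairwise compatible colorings of the blocks.

**THEOREM 4.1.** *Assume ETH. Then, for every rational $\alpha>0$ and every $m\ge2$,*

$$
\lim_{R\to\infty}\gamma_c(m,R)=\infty .
$$

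*Proof.* The exponent is nondecreasing in $R$. Suppose that it stays below some $\gamma$ for all $R$. Fix $k$, take $R$ from Proposition 3.4, and take an algorithm for $\mathcal D^m_R$ with work $O(\varepsilon^{-\gamma})$.

Given a large graph, build the constraint system and the data, and compute $J_c$ up to $\varepsilon_n/4$. The data are explicit splines, so each request for a value can be answered in polynomial time. By (3.20), comparing the result with $j(\bar u)-\varepsilon_n/2$ decides 3-colorability.

The total work is $O(n^{C_1(1+m\gamma)})$ with an absolute constant $C_1$. Only the implied constant depends on $k$. Since $n=O(3^{\nu/k})$, this contradicts ETH once

$$
k>c_{\rm E}^{-1}\,C_1(1+m\gamma)\log_23 . \qquad∎
$$

One might hope that it is easier to assess a given candidate up to a constant factor than to compute the optimal value. By an *estimator on $\mathcal D^m_R$* we mean an algorithm that has access to the data, receives a spline $u\in U^{\rm ad}$ and a tolerance $\varepsilon$, and returns a number $\eta\ge0$ with

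$$
C_R^{-1}\eta-\varepsilon\le j(u)-J_c\le C_R\,\eta+\varepsilon . \tag{4.1}
$$

The reliability and efficiency constant $C_R$ may depend arbitrarily on $R$.

**THEOREM 4.2.** *Assume ETH, and let $\alpha>0$ be rational, $m\ge2$, and $\gamma>0$. For all sufficiently large $R$, no estimator on $\mathcal D^m_R$ has work $O((\operatorname{size}(u)/\varepsilon)^\gamma)$, where $\operatorname{size}(u)$ is the bit length of $u$. This remains true if (4.1) is required only for controls that satisfy the first order optimality system exactly.*

*Proof.* Fix $k$, and let $R$ be at least the radius in Proposition 3.4. Apply the estimator to the control $\bar u$ constructed there, with $\varepsilon=\varepsilon_n/n$. By (3.20) and (4.1), for large $n$ we have $\eta\ge\varepsilon_n/(2C_R)$ if the system is solvable, and $\eta=O(\varepsilon_n/n)$ otherwise. So $\eta$ decides 3-colorability. The work is polynomial in $n$ with an exponent independent of $k$. For large $k$ this contradicts ETH as before. ∎

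We close with three remarks on the scope of these results.

(i) The obstruction is not a lack of information about the data. The value $J_c$ is Lipschitz continuous in $(f,z)\in L^2\times L^2$ on bounded sets. Hence $O(\varepsilon^{-1})$ samples determine it up to $\varepsilon$, just as for $J_0$.

(ii) As $n\to\infty$, the hard data converge in $C^m$ to a single datum. For that datum, $\bar u=0$ is stationary and $\omega$ is a weakly active set of positive measure, as in [9, Example 2]. The admissible values of the combinatorial problem are stored in the levels at which small cells of $\omega$ enter or leave the active set.

(iii) The lower bounds concern the global optimal value in the worst case over $\mathcal D^m_R$. They do not conflict with error estimates near a fixed local minimizer under a second order condition. We have not determined how fast $\gamma_c(m,R)$ grows with $R$.

## Appendix A. Computation of the parameter $\theta$

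We prove Lemma 3.2(iii). The points $x^i$, the splines $\psi_\nu$, the number $s$, the matrix $L$, and a rational starting point in $\mathbb B$ do not depend on $Z$ or $\eta$. They are built into the algorithm.

The contraction (3.13) maps $\mathbb B$ into the concentric ball with three quarters of its radius. If each step is evaluated and rounded with error at most $c\eta$, the iterates therefore stay in $\mathbb B$. After $O(|\log\eta|)$ steps they are within $3c\eta$ of the fixed point. Since $H$ is Lipschitz continuous, this gives the required accuracy for small $c$. It remains to evaluate $H(\theta)$ up to $O(\eta)$.

Let $S_\eta$ be the linear finite element approximation of $S$ on a uniform mesh of size comparable to $\eta$, and let $G_\eta$ be its kernel. The standard estimate $\|(S-S_\eta)g\|_{L^\infty}\le C\eta\|g\|$ is equivalent to

$$
\sup_x\|G(x,\cdot)-G_\eta(x,\cdot)\|\le C\eta .
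$$

Replacing $G$ by $G_\eta$ thus changes $\kappa$ uniformly by $O(\eta)$. At rational points the new kernel can be computed exactly, because all integrands are piecewise polynomials with rational data.

We sample this kernel on a grid of width comparable to $\eta^2$ in $\omega\times\omega$. By the Hölder continuity of $\kappa$, we obtain a piecewise constant kernel within $O(\eta)$ of $\kappa$. By Lemma 3.2(i), the matrix in (3.9) is a locally Lipschitz function of the kernel in the maximum norm. For a piecewise constant kernel, (3.9) reduces to rational linear algebra in dimension $O(\eta^{-4})$, which takes polynomial time. The parameters $\alpha$, $m$, and $k$ enter only the constant factors. ∎
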